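# The value of prior knowledge of channel blackouts in the control of switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much extra bit rate can replace prior knowledge of a time-varying channel with blackouts. We consider $n$-dimensional switched linear plants that admit a robustly stabilizing state feedback. The current mode is seen at both ends of a noiseless slotted channel with bounded rates. We seek the least speed-up of the channel, in the worst case over plants and switching constraints, that lets one causal scheme meet a state bound $M$, up to a constant factor, whenever a scheme that knows the whole channel can meet it. Without disturbances, this speed-up lies between $\sqrt n-1$ and $2\sqrt n$. With bounded disturbances, a sufficiently large tolerance factor $\Gamma$, and $M\ge\Gamma^{64}$, it is of order $\min\{n,\sqrt{n\log(\log M/\log\Gamma)}\}$, and it approaches exactly $n$ when first $M$ and then $\Gamma$ grow. The lower bounds use decoupled scalar loops, constrained switching, and a constant-rate channel with a single blackout.

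## 1 Introduction

When feedback loops share a communication medium, the available bit rate varies and may drop to zero for long periods. A controller that knows when such a blackout will come can prepare for it. This knowledge is often unavailable, whereas a faster link can be bought. This paper finds the worst-case exchange rate between the two resources for switched linear plants. For such plants, preparing for a blackout means describing every direction of the state that might become unstable during it. Most of these bits are wasted if the blackout does not come.

*Literature review:* Data-rate theorems give the least constant rate that stabilizes a linear time-invariant plant (Nair and Evans, 2004; Tatikonda and Mitter, 2004), and rate-cost bounds add a performance requirement (Kostina and Hassibi, 2016). Randomly varying rates are treated by Martins et al. (2006) and Minero et al. (2009), and priorities among unstable modes by Sahai and Mitter (2006). Feng et al. (2018) give sufficient rates under outages of bounded frequency and duration. For switched plants, Nair et al. (2003) consider observed Markov modes, and Berger and Jungers (2022) identify the least rate for estimation under arbitrary switching. Liberzon (2014) and Berger and Jungers (2020) consider modes that are hidden from the decoder. These switched results concern constant or average rates.

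Our starting point is the work of Tallapragada et al. (2015). They introduce a deterministic channel with blackouts, define its data capacity over an interval, and keep a time-invariant plant below an exponential envelope at all times. Their encoder must know the channel through the next blackout. They leave open the effect of disturbances and the way performance depends on the encoder's information. We are not aware of earlier bounds on the worth of this information that hold for all switched linear plants.

We borrow several ideas. Trading speed for clairvoyance is the resource augmentation of Kalyanasundaram and Pruhs (2000). Our schemes use zooming (Brockett and Liberzon, 2000), earliest-deadline scheduling (Liu and Layland, 1973), and dyadic merging (Bentley and Saxe, 1980). One proof uses a basis of nearly maximal determinant, as in Auerbach's lemma and the barycentric spanners of Awerbuch and Kleinberg (2008).

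*Statement of contributions:* We work in discrete time, with modes observed at both ends and a stabilizing feedback given. Our first contribution is a volume inequality that holds whenever any scheme, with any memory, meets a state bound over a known channel. It covers all future switching signals at once. Our second contribution is the design of causal schemes based on it. They recover the bound $M$ up to a constant factor with any speed-up above $2\sqrt n$ in the absence of disturbances, and with a speed-up $O(\sqrt{n\log\log M})$, for large $M$, in their presence. Our third contribution is a set of plants showing that these orders are optimal, up to the ceiling of about $n$ that uniform zooming provides. Theorems 5.2 and 5.4 state the resulting laws. The lower bounds are worst-case statements that use constrained switching, and they are not claimed for time-invariant plants.

*Notation:* Logarithms are in base 2, $[a]_+=\max\{a,0\}$, and time intervals consist of integers. We write $\|\cdot\|$ for the infinity norm and $\mathbb B$ for its unit ball. Sums of sets are Minkowski sums. A *body* is a compact convex subset of $\mathbb R^n$ that is symmetric about the origin, possibly of lower dimension. We let $N(Z,H)$ be the least number of translates of $H$ that cover $Z$. For a body $Z$ and a closed convex symmetric set $S$, let
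$$\mu(Z,S)=\log\frac{\operatorname{vol}Z}{\operatorname{vol}(Z\cap S)}\in[0,\infty],$$
with volumes taken in the span of $Z$, and $\mu(\{0\},S)=0$.

## 2 Problem statement

We describe the plant, the channel, and the information patterns, and then define the quantities to be determined.

### 2.1 System description

Consider
$$x_0=w_0,\qquad x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t+w_{t+1},\tag{1}$$
with $x_t\in\mathbb R^n$. The switching signal $\sigma$ belongs to a known nonempty set $\Sigma$ of mode sequences, and the matrices $A_{\sigma_t}$ range over a bounded set. Distinct modes may have equal matrices. The set $\Sigma$ is arbitrary and is part of the plant. In the *disturbed case*, $\|w_t\|\le1$ for all $t$. In the *undisturbed case*, $\|w_0\|\le1$ and $w_t=0$ for $t\ge1$.

We assume that there are gains $K_t$, depending on $\sigma_0,\dots,\sigma_t$, and a constant $\kappa$ such that, for every error sequence $e$, the input $u_t=K_t(x_t-e_t)$ gives
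$$\sup_t\|x_t\|\le\kappa\max\{1,\sup_t\|e_t\|\}\tag{2}$$
for all admissible $\sigma$ and $w$. If $B_\sigma=I$, then $K_t=-A_{\sigma_t}$ gives $\kappa=1+\sup\|A_\sigma\|$.

### 2.2 Communication channel

Fix an integer $\bar r\ge1$. A *channel* is a sequence $r_t\in\{0,\dots,\bar r\}$, where $r_t$ is the number of bits delivered without error in slot $t$. A *blackout* is an interval on which $r_t=0$. The data capacity of $[s,t)$ is
$$\mathcal D(s,t)=\sum_{s\le\tau<t}r_\tau .$$
For $c>0$, the *$c$-fold version* of $r$ delivers $\lfloor c\,\mathcal D(0,t+1)\rfloor-\lfloor c\,\mathcal D(0,t)\rfloor$ bits in slot $t$. Speeding up a channel does not shorten its blackouts.

### 2.3 Encoding and decoding

A *scheme* consists of an encoder and a decoder, both deterministic and with unrestricted memory. In slot $t$, both know $\sigma_0,\dots,\sigma_t$. The encoder also knows $x_0,\dots,x_t$ and sends a word of the available length. The decoder then chooses $u_t$ from the words received so far. Event-triggered encoders are included if silence is counted as one of the words.

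A scheme is *informed* if both ends know the entire sequence $r$. It has *preview* $L$ if in slot $t$ they know only $r_0,\dots,r_{t+L}$, and it is *causal* if $L=0$. No scheme knows future modes or disturbances.

### 2.4 Control objective

A scheme *achieves* $M\ge1$ over a channel if $\|x_t\|\le M$ for all $t$ and all admissible $\sigma$ and $w$. In the undisturbed case, this includes the envelope $\|x_t\|\le M2^{-\beta t}$, by considering the plant $(2^\beta A_\sigma,2^\beta B_\sigma)$. A channel is *$M$-feasible* if some informed scheme achieves $M$ over it.

We say that $c$ *replaces prior knowledge at level $M$ with tolerance $\Gamma$* if, for every plant of dimension $n$ satisfying (2), a single causal scheme achieves $\kappa\Gamma M$ over the $c$-fold version of every $M$-feasible channel.

In the disturbed case, $\Pi(n,M,\Gamma)$ denotes the infimum of such $c$. In the undisturbed case, $\Pi_0(n)$ denotes the infimum of those $c$ that work at all levels $M$ with one finite tolerance. Our goal is to determine these two quantities. Throughout,
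$$G_0=\max\{\bar r,\lceil\log(6^nn!)\rceil\}.$$

## 3 Reachable and safe sets

Here we derive geometric consequences of feasibility that do not depend on how the informed scheme operates. We begin with standard facts.

**Lemma 3.1** *(Covering and interpolation).* Let $H\subset Z$ be bodies with $\mu(Z,H)<\infty$.

(i) $N(Z,H)\le3^n2^{\mu(Z,H)}$. In particular, $N(Z,\theta Z)\le(3/\theta)^n$ for $\theta\in(0,1]$.

(ii) Every value in $[0,\mu(Z,H)]$ equals $\mu(Z,Z')$ for some body $Z'$ with $H\subset Z'\subset Z$.

**Proof.** Take a maximal subset of $Z$ whose pairwise differences lie outside $H$. The translates of $H$ by its points cover $Z$. The translates of $H/2$ are disjoint and lie in $\frac32Z$, so comparing volumes gives (i). For (ii), the body $Z\cap\xi H$ equals $H$ at $\xi=1$, equals $Z$ for large $\xi$, and has a volume that is continuous in $\xi$. □

We also use three immediate properties. Applying a linear map to both sets does not increase $N$. Moreover, $N(Z,H')\le N(Z,H)N(H,H')$ and $N(Z+Z',H+H')\le N(Z,H)N(Z',H')$.

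Let $\Phi(t,s)=A_{\sigma_{t-1}}\cdots A_{\sigma_s}$, with $\Phi(s,s)=I$. The *free response* is $z_t=\sum_{s\le t}\Phi(t,s)w_s$. The difference $x_t-z_t$ depends only on the modes and inputs before slot $t$.

The *reachable set* $\mathcal R(s,t)$ is the body of values of $z_t$ under admissible disturbances that vanish before time $s$. For $s\le t\le\tau$,
$$\mathcal R(s,\tau)=\Phi(\tau,t)\mathcal R(s,t)+\mathcal R(t+1,\tau).\tag{3}$$
Let $\Sigma_t$ be the set of signals in $\Sigma$ that agree with $\sigma$ before slot $t$. For a deadline $d\le\infty$, the *safe set* is
$$\mathcal S_t(d)=\{z:\ \|\Phi_{\sigma'}(\tau,t)z\|\le M\ \text{ for all }\sigma'\in\Sigma_t,\ \tau\in[t,d]\}.$$
It equals $\mathbb R^n$ if $d<t$. Both kinds of sets are determined by the modes before slot $t$.

**Lemma 3.2** *(Consequences of feasibility).* Let $r$ be $M$-feasible and $s\le t$.

(i) $\mathcal R(s,t)\subset2^{\mathcal D(s,t)}M\,\mathbb B$.

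(ii) Let $Y$ be a body and $\Psi$ a linear map with $\Psi Y\subset\mathcal R(s,t)$. If $d\ge t$ and $\mathcal D(t,d)\le\Delta$, then
$$\mu\big(Y,\Psi^{-1}(2^\Delta\mathcal S_t(d))\big)\le\mathcal D(s,t)+\log(2^nn!),$$
where $\Psi^{-1}$ denotes the preimage.

**Proof.** Fix an informed scheme that achieves $M$. Consider only disturbances that vanish before time $s$, so that the words sent before slot $s$ are fixed.

For (i), the vector $x_t-z_t$ takes at most $2^{\mathcal D(s,t)}$ values. Hence that many balls of radius $M$ cover $\mathcal R(s,t)$. They cover the segment $[-z,z]$ for each $z\in\mathcal R(s,t)$, so $\|z\|\le2^{\mathcal D(s,t)}M$.

For (ii), work in the span of $Y$, whose dimension $k$ we may assume is positive. For each $y\in Y$, choose a disturbance supported on $[s,t]$ with $z_t=\Psi y$. Partition $Y$ according to the words sent in $[s,t)$. This partition is the same for all $\sigma'\in\Sigma_t$. Some class $Y'$ has outer measure
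$$\operatorname{vol}^*Y'\ge2^{-\mathcal D(s,t)}\operatorname{vol}Y .$$

Let $\mathcal F$ consist of the linear functionals with $|f|\le1$ on $Y$, together with all functionals
$$f(y)=2^{-\Delta}M^{-1}\,v\big(\Phi_{\sigma'}(\tau,t)\Psi y\big),$$
where $\sigma'\in\Sigma_t$, $\tau\in[t,d]$, and $v$ is linear with $|v|\le1$ on $\mathbb B$. Then
$$H:=Y\cap\Psi^{-1}(2^\Delta\mathcal S_t(d))=\{y:\ |f(y)|\le1\text{ for all }f\in\mathcal F\}.$$

For each $f\in\mathcal F$, the set $f(Y')$ lies in finitely many intervals of total length at most 2. This is clear for the first kind of functional. For the second kind, run the scheme under $\sigma'$, so that $z_\tau=\Phi_{\sigma'}(\tau,t)\Psi y$. As $y$ ranges over $Y'$, the vector $x_\tau-z_\tau$ takes at most $2^\Delta$ values. Each value confines $f(y)$ to an interval of length $2^{1-\Delta}$. Consequently,
$$|\det(f_1,\dots,f_k)|\operatorname{vol}^*Y'\le2^k\qquad\text{for all }f_1,\dots,f_k\in\mathcal F .$$

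The supremum of these absolute determinants is therefore finite. It is positive because $Y$ is bounded. Choose $f_1,\dots,f_k$ that attain at least half of it. By Cramer's rule, every $f\in\mathcal F$ is a combination of the $f_i$ with coefficients in $[-2,2]$. Thus $H$ contains $\{y:\sum_i|f_i(y)|\le\frac12\}$, and
$$\operatorname{vol}H\ge\frac1{k!\,|\det(f_1,\dots,f_k)|}\ge\frac{\operatorname{vol}^*Y'}{2^kk!}.$$
This proves (ii). □

Part (ii) says that protecting against all switching signals up to a deadline costs about as many bits as the channel has already delivered. Bits still to come enter only through the dilation $2^\Delta$, whatever their arrival times.

## 4 Control without prior channel knowledge

We first reduce the design of a causal scheme to the choice of a sequence of bodies. We then make this choice without and with disturbances.

### 4.1 Quantization by bodies

Fix an integer $G\ge\bar r$ and a number $\bar G\ge G+\bar r$. Let $t_k=0$ for $k\le0$, and for $k\ge0$ let
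$$t_{k+1}=\min\{t:\ \mathcal D(t_k,t)\ge G\}.$$
If this set is empty, then $t_{k+1}$ and all later times are infinite. In all cases, $\mathcal D(t_k,t_{k+h})\le h\bar G$. Step $k$ of a scheme is carried out at time $t_k$, provided that $t_k<\infty$.

Put $\Phi_k=\Phi(t_k,t_{k-1})$, $F_0=\mathbb B$, and $F_k=\mathcal R(t_{k-1}+1,t_k)$ for $k\ge1$. For the analysis only, define along the actual modes and channel
$$\|Z\|_{k,h}=\sup\{\|\Phi(\tau,t_k)z\|:\ z\in Z,\ \tau\in[t_k,t_{k+h}]\}.$$

**Lemma 4.1** *(From bodies to a causal scheme).* Let $E_{-1}=\{0\}$, and let $E_k$ be bodies determined by the modes and rates before slot $t_k$. Suppose that, for every $\sigma\in\Sigma$ and every $M$-feasible channel,
$$\log N(\Phi_kE_{k-1}+F_k,\,E_k)\le cG-1,\qquad \|E_k\|_{k,2}\le\Gamma'M .\tag{4}$$
Then a causal scheme achieves $\kappa(\Gamma'+2^{2\bar G})M$ over the $c$-fold version of every $M$-feasible channel.

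**Proof.** The encoder can reproduce the inputs, so it knows $z_t$. Starting from $\zeta_{-1}=0$, it maintains points $\zeta_k$ with $z_{t_k}-\zeta_k\in E_k$. At time $t_k$, the vector $z_{t_k}-\Phi_k\zeta_{k-1}$ lies in $\Phi_kE_{k-1}+F_k$. The encoder picks a translate of $E_k$ containing it from an agreed minimal cover, which defines $\zeta_k$. It sends the index during $[t_k,t_{k+1})$. If $t_{k+1}<\infty$, these slots carry at least $cG-1$ bits.

The decoder uses $\hat z_\tau=0$ for $\tau<t_1$, and $\hat z_\tau=\Phi(\tau,t_k)\zeta_k$ for $\tau\in[t_{k+1},t_{k+2})$. The error $e_\tau=z_\tau-\hat z_\tau$ lies in $\mathcal R(0,\tau)$ in the first case and in $\Phi(\tau,t_k)E_k+\mathcal R(t_k+1,\tau)$ in the second. Lemma 3.2(i) gives $\|e_\tau\|\le(\Gamma'+2^{2\bar G})M$. The decoder knows $x_\tau-z_\tau$, so it can apply $u_\tau=K_\tau(x_\tau-e_\tau)$. The claim follows from (2). □

The simplest choice treats all directions alike, much as Tallapragada et al. (2015) give each coordinate the same number of bits.

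**Proposition 4.2** *(Uniform zooming).* With or without disturbances, $c=(n(\bar G+3)+1)/G$ replaces prior knowledge at every level with tolerance $2^{2\bar G+1}$.

**Proof.** Take $E_k=\theta(\Phi_kE_{k-1}+F_k)$ with $\theta=2^{-\bar G-1}$. Lemma 3.1(i) gives the first condition in (4). Since $\Phi(\tau,t_i)F_i\subset\mathcal R(t_{i-1},\tau)$, Lemma 3.2(i) gives
$$\|E_k\|_{k,2}\le\sum_{i=0}^k\theta^{k-i+1}2^{(k-i+3)\bar G}M\le2^{2\bar G}M .\qquad\square$$

### 4.2 Control in the absence of disturbances

To improve on the factor $n$, we divide the bits into two shares. One refines the initial state in order of deadline. The other zooms uniformly, but slowly, to cancel the dilation in Lemma 3.2(ii).

**Theorem 4.3** *(Causal control without disturbances).* In the undisturbed case, every $c>2\sqrt n$ replaces prior knowledge at all levels, with a tolerance that depends only on $n$, $\bar r$ and $c$.

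**Proof.** Let $G\ge G_0$, $\bar G=G+\bar r$, $\rho=\sqrt n$, and $\lambda_k=(k/\rho+4)\bar G$. Define
$$\mathcal C_k(d)=\Phi(t_k,0)^{-1}\big(2^{\lambda_k}\mathcal S_{t_k}(d)\big).$$
These sets of initial states shrink as $d$ grows. They grow with $k$, because $\lambda_k$ increases while fewer signals and times are constrained. For finite $d$, they are neighborhoods of the origin.

Start from $Y_{-1}=\mathbb B$. If $\mu(Y_{k-1},\mathcal C_k(\infty))\le\rho\bar G$, put $Y_k=Y_{k-1}\cap\mathcal C_k(\infty)$. Otherwise, by continuity of measure, there is a least finite $d_k$ with $\mu(Y_{k-1},\mathcal C_k(d_k))>\rho\bar G$. Use Lemma 3.1(ii) to choose a body $Y_k$ with
$$Y_{k-1}\cap\mathcal C_k(d_k)\subset Y_k\subset Y_{k-1}\cap\mathcal C_k(d_k-1),\qquad\mu(Y_{k-1},Y_k)=\rho\bar G .$$
This rule is causal. For every $d$, it satisfies
$$Y_k\not\subset\mathcal C_k(d)\ \Longrightarrow\ Y_k\supset Y_{k-1}\cap\mathcal C_k(d)\ \text{ and }\ \mu(Y_{k-1},Y_k)=\rho\bar G.\tag{5}$$

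*Claim:* On an $M$-feasible channel, $Y_k\subset\mathcal C_k(d)$ for $d=t_{k+2}$.

Suppose not. By monotonicity, $Y_i\not\subset\mathcal C_i(d)$ for all $i\in[0,k]$. For any $j\in[0,k]$, applying (5) at steps $j,\dots,k$ gives $Y_k\supset Y_{j-1}\cap\mathcal C_j(d)$, and hence
$$(k-j+1)\rho\bar G\le\mu(Y_{j-1},\mathcal C_j(d)).\tag{6}$$
Let $j\ge0$ be the least integer with $k-j\le j/\rho+2$. Then $j\le k$ and $\mathcal D(t_j,d)\le(k-j+2)\bar G\le\lambda_j$. Apply Lemma 3.2(ii) with $s=0$, $t=t_j$ and $\Psi=\Phi(t_j,0)$. It shows that the right side of (6) is less than $(j+1)\bar G$. Thus $(k-j+1)\rho<j+1$.

This is false if $j=0$. If $j\ge1$, minimality gives $(k-j+1)\rho>j-1+2\rho\ge j+1$, again a contradiction. The claim follows.

Now set $E_k=2^{-k\bar G/\rho}\Phi(t_k,0)Y_k$. The claim gives $\|E_k\|_{k,2}\le2^{4\bar G}M$. Since $F_k=\{0\}$ for $k\ge1$, Lemma 3.1(i) gives
$$\log N(\Phi_kE_{k-1}+F_k,E_k)\le\rho\bar G+n\bar G/\rho+2n=2\sqrt n\,(G+\bar r)+2n .$$
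For large $G$ this is at most $cG-1$, and Lemma 4.1 applies. □

### 4.3 Control in the presence of disturbances

With disturbances, uncertainty of different ages must be protected over different horizons. We sort it into dyadic age classes and refine each class separately. The saving comes from the fact that one zoom of their sum serves all the classes.

**Theorem 4.4** *(Causal control with disturbances).* Let $G\ge G_0$ be an integer, $\bar G=2G$, and $p\ge2$ an even integer. Let $J$ be the least integer with $2^J\ge7+(\log M)/\bar G$. In the disturbed case,
$$c=\frac{14n}p+2(J+1)(8p+1)+2$$
replaces prior knowledge at level $M$ with tolerance $2^{14G}$.

**Proof.** For $j=0,\dots,J$, let
$$\theta=2^{-7\bar G/p},\qquad\epsilon_j=2^{\,j+1-7(2^j-1)\bar G},\qquad\chi_j=2^{5\cdot2^j\bar G}\epsilon_j .$$
Using $j+1\le2^j$, one checks that
$$\epsilon_0=2,\qquad\epsilon_{j+1}=2\theta^{p2^j}\epsilon_j,\qquad\chi_j\le2^{(7-2^j)\bar G},\qquad\chi_JM\le1.\tag{7}$$

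*Construction.* Each class $j$ has two registers $U_j,V_j$ that hold bodies, initially $\{0\}$. Step $k$ consists of five operations.

1. *Propagate.* Apply $\Phi_k$ to every register.

2. *Transfer.* For every $j$ such that $p2^j$ divides $k$, remove the content of $V_j$, move the content of $U_j$ to $V_j$, and reset $U_j$ to $\{0\}$. Then add what was removed from $V_j$ to $U_{j+1}$, or to $U_0$ if $j=J$. Finally, at every step, add $F_k$ to $U_0$.

3. *Plan.* For every $j$ such that $2^j$ divides $k$, and each register $Z$ of class $j$, take the largest $d\le\infty$ with
$$\mu(Z,\chi_j\mathcal S_{t_k}(d))\le4p2^j\bar G+\log(2^nn!).\tag{8}$$
It exists because $d=t_k-1$ qualifies, and $d=\infty$ qualifies if all finite $d$ do. Call $H=Z\cap\chi_j\mathcal S_{t_k}(d)$ the *target*. By Lemma 3.1(ii), choose a chain $Z=Z_0\supset\dots\supset Z_{2^j}=H$ with $\mu(Z_{i-1},Z_i)=2^{-j}\mu(Z,H)$.

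4. *Refine.* Replace each register by the next member of its chain.

5. *Zoom.* Multiply every register by $\theta$.

Operations 1 and 5 also act on the unused members of the chains. Since $p$ is even, transfers affect class $j$ only at multiples of $2^j$, when its chains have been used up. Let $E_k$ be the sum of all registers after step $k$. The construction is causal.

*Number of bits.* After operation 2, the registers sum to $\Phi_kE_{k-1}+F_k$. By Lemma 3.1(i) and (8), operation 4 adds at most $4p\bar G+\log(6^nn!)\le(8p+1)G$ per register to the logarithm of the covering number. Operation 5 multiplies the whole sum by $\theta$, so it adds at most $n\log(3/\theta)\le(14n/p+1)G$. The total is at most $(c-1)G\le cG-1$.

*Claim:* On an $M$-feasible channel, a register $Z$ of class $j$ planned at step $k$, and its target $H$, satisfy
$$\text{(a)}\ \ Z\subset\epsilon_j\,\mathcal R(t_{k-4p2^j},t_k),\qquad\qquad\text{(b)}\ \ \|H\|_{k,\,5\cdot2^j}\le\chi_jM .$$

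First, (a) implies (b). Indeed, Lemma 3.2(ii) with $\Psi=\epsilon_j^{-1}I$ and $\Delta=5\cdot2^j\bar G$ shows that $d=t_{k+5\cdot2^j}$ satisfies (8).

To prove (a), say that a set at step $k$ has *type* $(\epsilon,i)$ if it lies in $\epsilon\mathcal R(t_i,t_k)$. Propagation preserves the type, by (3), and so does refinement. Zooming multiplies $\epsilon$ by $\theta$. A set of type $(\epsilon,i)$ also has every type with larger $\epsilon$ or smaller $i$.

Write $P=p2^j$ and let $k_0$ be a multiple of $P$. The *batch* of class $j$ opened at $k_0$ is collected in $U_j$ during steps $[k_0,k_0+P)$, and then stays in $V_j$ until it is removed at step $k_0+2P$. We show, by induction on the step, that it always has type $(\epsilon_j,k_0-2P)$. This implies (a).

A batch of class 0 receives the sets $F_i$ for $i\in[k_0,k_0+p)$. By (3), their propagated sum has type $(1,k_0-1)$. At step $k_0$ it may also receive the content of $V_J$. That content is $\{0\}$ or lies in the propagated target planned $2^J$ steps earlier. By (b) at that earlier step and (7), it lies in $\mathbb B=\mathcal R(t_{k_0},t_{k_0})$. Hence the batch has type $(2,k_0-1)$, as required.

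A batch of class $j<J$ that is removed at step $k'$ has been zoomed $P$ times in $V_j$. By the induction hypothesis and (7), it has type $(\epsilon_{j+1}/2,\,k'-4P)$. A batch of class $j+1$ opened at $k_0$ receives at most two such sets, both with $k'\ge k_0$. It therefore has type $(\epsilon_{j+1},k_0-4P)$, as required. This proves the claim.

*Performance.* After step $k$, a register of class 0 lies in the target just planned. For a register $Z$ of class $j\ge1$, let $k'\le k$ be the latest multiple of $2^j$. Then $Z$ lies in the propagated sum of at most two targets. One is of class $j$, planned at step $k'-2^j$. The other is of class $j-1$, planned at step $k'-2^{j-1}$. By (b), both are controlled through index $k'+2^{j+1}\ge k+2$. Hence $\|Z\|_{k,2}\le(\chi_j+\chi_{j-1})M$.

Summing over the registers and using (7),
$$\|E_k\|_{k,2}\le4M\sum_j\chi_j\le2^{6\bar G+3}M .$$
Since $\bar G\ge6$, we have $2^{6\bar G+3}+2^{2\bar G}\le2^{7\bar G}=2^{14G}$. Lemma 4.1 completes the proof. □

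**Remark 4.5** *(Information used by the schemes).* The schemes use the plant, the level $M$, the bound $\bar r$, and the modes and rates observed so far. They need no description of an informed scheme and no bound on the length or frequency of blackouts. Sections 3 and 4 hold for any norm, including the square root of a quadratic Lyapunov function. We make no claim of computational efficiency. •

## 5 The value of prior channel knowledge

We now prove lower bounds and combine them with Section 4. All plants in this section are decoupled scalar loops with $B_\sigma=I$ and gains in $\{0,1,2\}$, so (2) holds with $\kappa=3$. All channels deliver one bit per slot outside a single blackout.

Our informed schemes keep a common bound $\delta_t$ on the magnitude of each loop's state, with $\delta_0=1$. If a loop with gain $\alpha_t$ is assigned the bit of slot $t$, the encoder sends its sign and the decoder applies $\mp\alpha_t\delta_t/2$. Other loops receive zero input. With $b_t\in\{0,1\}$ indicating the assignment,
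$$\delta_{t+1}=\alpha_t2^{-b_t}\delta_t+\bar w,\tag{9}$$
where $\bar w=1$ in the disturbed case and $\bar w=0$ otherwise.

The next lemma counts what a scheme with limited preview must send while the channel is still working. We let finitely many entries of $w$, called *seeds*, range independently over $[-1,1]$, and set the other entries to zero.

**Lemma 5.1** *(Bits needed in anticipation of a blackout).* Fix $\sigma^*\in\Sigma$, a time $T$, and a scheme with preview $L$. Suppose that each seed $\xi$ has times $a\le T$ and $\tau\ge a$, and a number $\eta_\xi$, with the following properties.

(i) Under some signal in $\Sigma$ that agrees with $\sigma^*$ before slot $a$, and with $w_t$ set to zero for $t>a$, one coordinate of $z_\tau$ equals $2^{\eta_\xi}\xi$.

(ii) The scheme achieves $M'$ over the $c$-fold version of some channel that equals 1 on $[0,a+L)$ and 0 on $[a+L,\tau)$.

Then $cT\ge\sum_\xi\big(\eta_\xi-\log M'-\lceil cL\rceil\big)$.

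**Proof.** Run the scheme under $\sigma^*$ over the $c$-fold version of $r\equiv1$. The words before slot $T$ divide the cube of seed values into at most $2^{cT}$ classes.

Fix a class and a seed $\xi$, and consider the run described in (i) and (ii). Its words before slot $a$ agree with those of the first run, so they are constant on the class. At most $\lceil cL\rceil$ further bits arrive before time $\tau$. Thus, on this class, $\xi$ lies in at most $2^{\lceil cL\rceil}$ intervals of length $2M'2^{-\eta_\xi}$.

Each class therefore lies in a product set that occupies at most a fraction $\prod_\xi2^{\lceil cL\rceil-\eta_\xi}M'$ of the cube. Since the classes cover the cube, the bound follows. □

### 5.1 Value in the absence of disturbances

**Theorem 5.2** *(Square-root law).* For every $n\ge1$,
$$\sqrt n-1<\frac n{\sqrt n+1}\le\Pi_0(n)\le2\sqrt n .$$
Moreover, there is an undisturbed plant of dimension $n$ such that, for $c<n/(\sqrt n+1)$, no scheme with finite preview achieves a common finite bound over the $c$-fold versions of all 1-feasible channels.

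**Proof.** The upper bound is Theorem 4.3. It remains to construct the plant.

Divide time into consecutive epochs. For the epoch starting at $T_0$, let $q=3n(T_0+1)^2$. Measuring time from $T_0$, define
$$a_i=\lceil q(\sqrt i+1)\rceil,\qquad I_i=[\,a_n+1+(i-1)q,\ a_n+1+iq\,),\qquad i=1,\dots,n .$$
The epoch ends with $I_n$. In each epoch, the switching signal may select at most one loop $i$. It does so by using a distinguished mode in slot $a_i$, and loop $i$ then has gain 2 during $I_i$. All other gains equal 1.

*Feasibility.* Consider the channel whose only blackout runs from $a_l$ to the end of $I_l$, in one epoch. In the other epochs, and in this one if a loop $i>l$ is selected, assign the bits of $I_i$ to the selected loop.

At the start of the affected epoch, assign $m_i=[q-(a_l-a_i)]_+$ bits to loops $i=1,\dots,l$ in turn. Loop $i$ is served before slot $a_i$. Indeed, $a_l-a_j\ge q(\sqrt i-\sqrt j)-1$ for $j\le i\le l$, so
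$$\sum_{j\le i}m_j\le n+q\Big(1+\int_0^i[1-\sqrt i+\sqrt x\,]_+\,dx\Big)=n+q\big(\sqrt i+\tfrac23\big)\le a_i .$$
If a loop $i\le l$ is selected, give it all the bits of $[a_i,a_l)$ as well. It has then received at least $q$ bits before its $q$ doublings. By (9), $\delta_t\le1$ at all times. The channel is 1-feasible, and it remains so if the start of the blackout is postponed by $L$ slots.

*Necessity.* Suppose a scheme with preview $L$ achieves $M'$ over the $c$-fold versions of all these channels. Let $\sigma^*$ never select a loop, and take the coordinates of $w_0$ as seeds. For coordinate $l$, use $a=T_0+a_l$, the signal that selects only loop $l$ in this epoch, the end of $I_l$ as $\tau$, and $\eta=q$. Lemma 5.1 gives
$$c\,(T_0+a_n)\ge n\big(q-\log M'-\lceil cL\rceil\big).$$
Dividing by $q$ and letting $T_0\to\infty$ yields $c(\sqrt n+1)\ge n$. □

For instance, for 100 loops sharing a link, knowing the channel is worth a factor between 9 and 20 in rate in the worst case. Uniform zooming would ask for a factor of 100.

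### 5.2 Value in the presence of disturbances

Disturbances make precautions expire, so a causal scheme has to keep renewing them. The following plants force it to do so on many time scales at once.

Fix a positive integer $W$. Give loop $i$ a period $P_i$, a depth $q_i$ with $q_i<P_i$ and $q_i\le W$, and an offset $\phi_i\ge0$. Its *decision times* are $\phi_i,\phi_i+P_i,\phi_i+2P_i,\dots$

Under the nominal signal $\sigma^*$, the gain of loop $i$ is 0 before $\phi_i$ and at every decision time. It is 2 in the $q_i$ slots after each decision time, and 1 otherwise. Any unused loops always have gain 0.

For each loop $i$ and each of its decision times $a$, the set $\Sigma$ also contains an *excursion*. This signal is nominal before slot $a$. From then on all gains are 0, except that loop $i$ has gain 2 during $[a,a+W)$. Let $r^s$ be the channel whose only blackout is $[s,s+W)$.

**Lemma 5.3** *(Periodically reset loops).* Suppose that, for each $s\ge0$, the slots before $s$ can be assigned to the loops so that the following holds. For each loop $i$ and each of its decision times $a>\phi_i$, at least $q_i-|a-s|$ slots of $(a-P_i,a)$ are assigned to $i$. Then:

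(i) Every $r^s$ is $M$-feasible for $M\ge(\max_iP_i+W)2^W$.

(ii) If a scheme with preview $L$ achieves $M'$ over the $c$-fold versions of all $r^s$, then
$$c\ge\sum_i\frac{q_i-\ell}{P_i},\qquad\text{where }\ell=\log M'-W+\lceil cL\rceil .$$

**Proof.** For (i), follow the assignment until an excursion starts, and then give every bit to the loop concerned. For a fixed loop, let $X(\tau,t)$ be its number of doublings minus its number of bits in $[\tau,t)$. By (9), $\delta_t$ is the sum of $2^{X(\tau,t)}$ over the times $\tau\le t$ that follow its last zero-gain slot before $t$. There are at most $P_i+W$ terms, so it suffices to show that $X(\tau,t)\le W$.

Outside an excursion, $X(\tau,t)\le q_i\le W$. In an excursion starting at $a$, only blackout slots increase $X$, and there are at most $[W-|a-s|]_+$ of them.

For $\tau<a$, recall that the doublings come first in the period and that each slot carries at most one bit. Hence
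$$X(\tau,a)\le[X(a-P_i+1,a)]_+\le\min\{|a-s|,W\}.$$
The two contributions add up to at most $W$, which proves (i).

For (ii), take as seeds the entries $i$ of $w_{a-P_i+1}$, for all loops $i$ and their decision times $a\in(\phi_i,T]$. For each seed, use the corresponding excursion, $\tau=a+W$, $\eta=q_i+W$, and the channel $r^{a+L}$. Loop $i$ has $T/P_i+O(1)$ seeds. Apply Lemma 5.1, divide by $T$, and let $T\to\infty$. □

We can now state the second main result.

**Theorem 5.4** *(Value of prior knowledge under disturbances).* Let $\Gamma\ge2^{14G_0}$.

(i) If $M\ge\Gamma^{64}$ and $\Lambda=\log(\log M/\log\Gamma)$, then
$$\tfrac1{28}\min\{n,\sqrt{n\Lambda}\}\le\Pi(n,M,\Gamma)\le84\min\{n,\sqrt{n\Lambda}\}.$$

(ii) For fixed $n$ and $\Gamma$,
$$n\le\liminf_{M\to\infty}\Pi(n,M,\Gamma)\le\sup_{M\ge1}\Pi(n,M,\Gamma)\le n\Big(1+\frac{15\bar r}{\log\Gamma}\Big).$$
The lower bound in (ii) persists if the causal scheme is granted any fixed finite preview.

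**Proof.** Write $m=\log M$ and $\gamma=\log\Gamma$. Then $\gamma\ge36n$ and $\gamma\ge14\bar r$. In (i), we also have $\Lambda\ge6$.

*Upper bounds.* In Proposition 4.2, take $\bar G=\lfloor(\gamma-1)/2\rfloor$ and $G=\bar G-\bar r\ge\gamma/3$. The speed-up is at most $n(1+(\bar r+4)/G)\le n(1+15\bar r/\gamma)$. This gives the upper bound in (ii). Since it is less than $3n$, it also gives the one in (i) when $\Lambda>n$.

If $\Lambda\le n$, use Theorem 4.4 with $G=\lfloor\gamma/14\rfloor$ and an even $p$ between $\sqrt{n/\Lambda}$ and $2\sqrt{n/\Lambda}$. Since $2G\ge\gamma/14$, we have $7+m/(2G)\le2^{\Lambda+4}$. Thus $J+1\le\Lambda+6\le2\Lambda$, and
$$c\le14n/p+34\Lambda p+2\le84\sqrt{n\Lambda}.$$

*Choice of $W$.* For both lower bounds, let $W$ be the largest integer with $5nW2^W\le M$. Then $M\le20nW2^W$, and $m/2\le W\le m$ whenever $m\ge64\gamma$. All periods below are at most $4nW$, so Lemma 5.3(i) applies at level $M$. With $M'=3\Gamma M$,
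$$\ell\le\gamma+\log(60nW)+\lceil cL\rceil.\tag{10}$$

*Lower bound in (i).* Let
$$J=\min\{n,\lfloor\Lambda/2\rfloor\},\qquad g=\lfloor\sqrt{n/J}\rfloor,\qquad q_*=\lfloor W/2^{J-1}\rfloor .$$
For each $j=0,\dots,J-1$, form $g$ groups of $g$ loops, all with depth $q=2^jq_*$ and period $4gq$. Give the groups the offsets $0,4q,\dots,4(g-1)q$. This uses $Jg^2\le n$ loops.

Fix $s$ and $j$. Each nonnegative multiple of $4q$ is a decision time of exactly one group, and at most one such multiple $a$ satisfies $|a-s|<q$. Only this one can impose a requirement in Lemma 5.3. If it does, divide the slots of $[s-2gq,s-gq)$ equally among the $g$ loops of its group. These slots lie in $(a-4gq,a)$, and the intervals for different $j$ are disjoint. Hence the hypothesis of the lemma holds.

Since $2^J\le\sqrt{m/\gamma}$, we have $q_*\ge\sqrt{m\gamma}-1$. By (10) with $L=0$,
$$2\ell+1\le4\gamma+3\sqrt m\le\sqrt{m\gamma},$$
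where we used $m\ge64\gamma$ and $\gamma\ge36n$. Thus $q_*\ge2\ell$. As $J\ge\min\{n,\Lambda\}/3$, Lemma 5.3(ii) gives
$$c\ge\frac{Jg}8\ge\frac{\sqrt{nJ}}{16}\ge\frac{\min\{n,\sqrt{n\Lambda}\}}{28}.$$

*Lower bound in (ii).* Fix an integer $\nu\ge2$, and take $M$ so large that $P_0=\lfloor W/\nu^n\rfloor\ge1$. For $i=1,\dots,n$, let
$$P_i=\nu^iP_0,\qquad q_i=P_i-P_{i-1},\qquad\phi_i=0 .$$
Assign the nonnegative slots of $(s-P_i,s-P_{i-1}]$ to loop $i$. These intervals are disjoint and precede $s$. The $i$th has $q_i$ elements, of which at most $|a-s|$ lie outside $(a-P_i,a)$. Lemma 5.3 therefore gives
$$c\ge n(1-1/\nu)-n\ell/P_1 .$$
For fixed $\Gamma$ and $L$, and $c\le n$, (10) gives $\ell=O(\log W)$, while $P_1$ grows linearly in $W$. Letting $M\to\infty$ and then $\nu\to\infty$ completes the proof. □

The last construction shows where the factor $n$ comes from. The informed encoder serves the loops one after another, from the longest period to the shortest, and finishes just as the blackout begins. The causal encoder must keep all $n$ loops ready at all times. Thus, for large $M$ and $\Gamma$, uniform zooming is nearly optimal in the worst case. By (i), it is far from optimal when $\Lambda$ is much smaller than $n$.

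**Remark 5.5** *(What the causal scheme does not know).* In the lower bounds of Theorem 5.4, the causal scheme may be told the rate, that there is exactly one blackout, and how long it lasts. The entire loss comes from not knowing when the blackout starts. •

## 6 Conclusions

For switched linear plants with observed modes and a stabilizing feedback, a faster channel can always replace prior knowledge of rates and blackouts, up to a constant factor in the state bound. The worst-case speed-up is of order $\sqrt n$ without disturbances. With disturbances and a fixed large tolerance, it grows like the square root of the double logarithm of the state bound until it saturates near $n$.

Several questions remain open. The bounds on $\Pi_0(n)$ differ by a factor of about two. Our lower bounds use switching constraints, and the speed-up under arbitrary switching may be smaller. It would also be useful to find efficient versions of the schemes and to allow packet delays or modes hidden from the decoder.
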